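# The Exact Horizon Dependence of Policy Learning with μ-Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li [Li26] showed that learning a realizable policy class with μ-resets takes $\exp(\Theta(\sqrt H))$ trajectories under pushforward concentrability. We give one formula for the minimax sample complexity under any one-sided tail bound on the distribution shift after a reset. It is exact up to polynomial factors and a constant factor in the accuracy. With $A$ actions and density ratios at most $C$, it equals $\varepsilon^{-2}\exp(2\sqrt{H\ln A\ln C})$. The same expression governs pushforward concentrability $C\ge3$, with $C-1$ in the lower bound. The square root does not survive weaker assumptions. The exponent becomes $H^{2/3}$ under log-normal tails, $H/\ln H$ under a moment bound or polynomially small misspecification, $H/\log^*H$ under a KL bound, and $H$ under discounting. We find the leading constant in each of these cases.

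## 1 Introduction

In the μ-resets protocol of Kakade and Langford [KL02], a learner may begin each trajectory at any layer $h$, in a state drawn from an exploratory distribution $\mu_h$. Suppose that its policy class contains an optimal policy. Under all-policy concentrability, Li [Li26] gives a $2^{\Omega(H)}$ lower bound. Under pushforward concentrability, meaning $P(\cdot\mid x,a)\le C\mu_{h+1}$, Li's algorithm BlockPSDP needs roughly $(AC)^{2\sqrt H}$ trajectories, and $2^{\Omega(\sqrt H)}$ are necessary when $A=2$ and $C=8$.

We ask how far these bounds can be pushed. What is the true exponent, and how much can the assumptions be relaxed before $\sqrt H$ is lost?

*Notation.* MDPs have finite layers $\mathcal X_1,\dots,\mathcal X_H$, $A\ge2$ actions, and initial distribution $\mu_1$. Rewards are nonnegative and sum to at most one along any trajectory. The class $\Pi$ is a finite set of deterministic Markov policies.

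- $\Pi$ is *realizable* if some member is optimal at every state.
- $\Pi$ is *$\zeta$-realizable* if some $\pi^\circ\in\Pi$ has $\mathbb E_{\mu_h}[V_h^\star-V_h^{\pi^\circ}]\le\zeta$ for all $h$.
- $\mu$ is *admissible* if it is the occupancy measure of a randomized Markov policy.
- A policy is *$\alpha$-optimal* if its value is at least $\max_{\pi\in\Pi}V^\pi-\alpha$.

Learners may be randomized and may output any history-dependent policy.

**Our results.** We measure coverage by how likely a policy can make an event that is rare under $\mu$.

**Definition 1 (Coverage profile).** A *profile* is a continuous, concave, nondecreasing map $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$ and $\omega(u_0)=1$ for some $u_0<1$. We call $\mu$ *$\omega$-covering* if
$$\nu(E)\le\omega(\mu_{h'}(E))\quad\text{for all }E\subseteq\mathcal X_{h'},$$
whenever $\nu$ is the law at layer $h'$ of a Markov policy started from $\mu_h$ with $h<h'$.

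The profile $\min\{1,Cu\}$ follows from pushforward concentrability $C$. It also follows from all-policy concentrability $C$ when $\mu$ is admissible, because $\nu$ is then itself an occupancy measure.

**Definition 2 (Ladder).** For $0\le\zeta<\varepsilon<1$, set $\varepsilon_1=\varepsilon$ and define $\varepsilon_{k+1}$ by $\omega(\varepsilon_{k+1})=\varepsilon_k$. Let $N$ be the unique solution of
$$\sum_{k:\ \varepsilon_k>\zeta}\big(\log_A(N\varepsilon_k^2)\big)_+=H.\tag{1}$$

Concavity gives $\omega(u)\ge\min\{1,u/u_0\}$, so $\varepsilon_{k+1}\le u_0\varepsilon_k$. Our first two theorems show that $N$ is the sample complexity.

**Theorem 1 (Lower bound for every profile).** *Let $H\ge3$, $\varepsilon\le(1-u_0)^2/8$ and $\zeta\le\varepsilon/8$. Let $\Pi$ be the $A^H$ open-loop policies. There is a family of MDPs with a common known $\mu$ such that, in every member:*

1. *$\mu$ is admissible and $\omega$-covering;*
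2. *$\Pi$ is $\zeta$-realizable, and realizable if $\zeta=0$.*

*A learner that finds an $\varepsilon/8$-optimal policy with probability $1/2$ in every member needs $\Omega(N/(A^3H^2))$ trajectories.*

**Theorem 2 (Upper bound for every profile).** *Suppose $\mu$ is $\omega$-covering and $\Pi$ is $\zeta$-realizable. Then $O(AH^3N\ln(2H|\Pi|/\delta))$ trajectories suffice to find a $(2+\frac1{1-u_0})\varepsilon$-optimal policy with probability $1-\delta$.*

**Corollary 3.** *Fix $A$, a row of Table 1 with its parameters, and a small enough accuracy. As $H\to\infty$, the logarithm of the minimax sample complexity over classes with $|\Pi|\le A^H$ is $1+o(1)$ times the last entry of that row.*

| Assumption | Profile $\omega(u)$ | Log sample complexity |
|---|---|---|
| $\nu\le C\mu$, with $C>1$ | $\min\{1,Cu\}$ | $2\sqrt{H\ln A\ln C}$ |
| Log-normal tails, with $\sigma>0$ | $\exp(-(\sqrt{\ln(1/u)}-\sigma)_+^2)$ | $(3\sigma H\ln A/\sqrt2)^{2/3}$ |
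| $\mathbb E_\mu(\nu/\mu)^q\le B$, with $q,B>1$ | $\min\{1,B^{1/q}u^{1-1/q}\}$ | $\ln(\frac q{q-1})\,H\ln A/\ln H$ |
| $\mathrm{KL}(\nu\Vert\mu)\le B$, with $B>0$ | $\max\{v:\mathrm{kl}(v\Vert u)\le B\}$ | $H\ln A/\log^*H$ |
| $\nu\le C\mu$ and $\zeta=H^{-s}$, with $s>0$ | $\min\{1,Cu\}$ | $H\ln A\ln C/(s\ln H)$ |

*Table 1. The first four rows assume realizability. Here kl is the binary relative entropy.*

Thus Li's $2^{\Omega(H)}$ bound needs inadmissible resets. With admissible ones, all-policy concentrability gives $\exp(\Theta(\sqrt H))$ for every $C>1$. On the other hand, replacing a bounded density ratio by any fixed moment bound loses almost the entire gain over $A^H$.

Pushforward concentrability is more restrictive than the first row, so it needs its own construction. A *trap* is a sequence of nonempty sets $Z_h\subseteq\mathcal X_h$ that no action leaves and on which all policies have the same value. A game-over state is an example, and Li's hard instances contain one.

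**Theorem 4 (Pushforward concentrability).** *Let $C\ge3$ be rational, $H\ge3$ and $\varepsilon\le1/48$. Consider realizable classes with $|\Pi|\le A^H$ and pushforward concentrability $C$. Up to $\mathrm{poly}(H,A,C)$ factors, the minimax sample complexity at accuracy $\varepsilon$ lies between*
$$\varepsilon^{-2}e^{2\sqrt{H\ln A\ln(C-1)}}\qquad\text{and}\qquad\varepsilon^{-2}e^{2\sqrt{H\ln A\ln C}}.$$
*For MDPs with a trap, the first expression is tight.*

At $A=2$ and $C=8$, Li's upper bound is $2^{8\sqrt H}$, and the hard class in [Li26] has only $2^{\sqrt H}$ policies. Theorem 4 places the answer between $2^{3.35\sqrt H}$ and $2^{3.47\sqrt H}$. We do not close the gap between $C-1$ and $C$ for MDPs without a trap.

Finally, consider the discounted setting of [KL02]. The MDP and $\Pi$ are stationary, rewards lie in $[0,1]$, and every rollout starts from one distribution $\mu$. Values are $(1-\gamma)\mathbb E\sum_{t\ge0}\gamma^tr_t$, and $H=1/(1-\gamma)$.

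**Theorem 5 (Discounting).** *Fix a rational $C>1$ and suppose $L=\lfloor\ln C/\ln(1/\gamma)\rfloor\ge8$. Assume that $\Pi$ is realizable and that the state law of every Markov policy is at most $C\mu$ at all times. For $\varepsilon\le\varepsilon_0(C)$, finding an $\varepsilon$-optimal policy with probability $1/2$ requires $A^L/9$ transitions in the worst case. Conversely, $A^{L+2}\,\mathrm{poly}(H,L,1/\varepsilon)\ln(2|\Pi|)$ transitions suffice. The hard instances have pushforward concentrability $O_C(H)$.*

The discounted rate is therefore $A^{(1+o(1))H\ln C}$. An episodic problem with pushforward concentrability $O(H)$ costs only $\exp(O(\sqrt{H\ln H}))$ for fixed $A$.

**Relation to earlier work.** The algorithm, and the cancellation between real and decoy states, are Li's. They build on PSDP [BKSN03] and on the error amplification examples of [KLS25], which also studies PSDP with admissible resets. Li's lower bounds are sketched for proper deterministic learners. Our additions are the ladder, independent keys of decreasing length, and constructions that lose nothing against the upper bound.

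The random decoder comes from [SDMMS21, KLS25]. Multi-step and moment concentrability go back to [Mun07, FMS10], and [FKSX22] discusses the role of inadmissible data in offline lower bounds. Closing a finite-horizon instance into a discounted loop is an idea used for linear value estimation in [AJX20]. For policy learning without resets, [LLS+26] determines the minimax exponent up to constant factors.

## 2 Lower Bound under a Coverage Profile

We first reduce to learners that cannot see the state, and then prove Theorem 1. If $\nu(E)\le\omega(\mu(E))$ for all $E$, then every $f$ with values in $[0,1]$ satisfies, by Jensen's inequality,
$$\mathbb E_\nu f=\int_0^1\nu(f>s)\,ds\le\int_0^1\omega(\mu(f>s))\,ds\le\omega(\mathbb E_\mu f).\tag{2}$$

**Hiding the state.** Take a latent MDP whose reset masses are rational and at least $\mu_{\min}>0$. Give each layer $m$ observations, where $m$ is a large common denominator. Draw a decoder $\phi$ uniformly among the maps that send exactly $m\mu_h(s)$ observations to each latent state $s$. A visit to $s$ emits a uniform element of $\phi^{-1}(s)$.

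The resets are now uniform, and hence known. Optimal values, admissibility and pushforward concentrability are preserved. By (2), it suffices to check coverage on sets of latent states.

Call a procedure *blind* if it sees only the layer and the rewards.

**Lemma 6.** *Every procedure that sees at most $T$ observations has a blind simulation. After averaging over $\phi$, the two joint laws of latent states, actions and rewards are within $T^2/(m\mu_{\min})$ in total variation.*

*Proof.* Each emission repeats an earlier one with probability at most $T/(m\mu_{\min})$. Condition on the past, on the latent states so far, and on the emission being new. By the symmetry of $\phi$, the emission is uniform over the unseen observations of its layer. The simulation therefore draws observations without replacement. The two processes can be coupled until the first repeat. ∎

Let the key $\theta$ be a uniformly random string of $H$ actions. Split the layers into consecutive blocks of lengths $L_1,\dots,L_K$, with $L_1\ge3$. Let $I_j$ indicate that a trajectory plays all of block $j$ and agrees with $\theta$ there.

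**Lemma 7.** *Consider latent MDPs $M_\theta$ with common rational resets, whose rewards are known multiples of bits paid at the ends of blocks. Assume:*

*(a) For a blind learner, each bit has conditional mean in $[1/4,3/4]$ given the past. There are reference means, depending only on the reset layer and the block, such that the squared deviations from them sum to at most $c_0+\sum_jc_jI_j$ on each trajectory.*

*(b) There is an initial latent state $\mathsf R$ of positive mass from which every $\alpha$-optimal policy plays $\theta_1,\theta_2,\theta_3$ with probability at least $1/2$.*

*Put $v=c_0+\sum_jc_jA^{-L_j}$. For large $m$, a learner that is $\alpha$-optimal with probability $1/2$ for every $(\theta,\phi)$ needs at least $1/(243v)$ trajectories.*

*Proof.* Suppose that $n\le1/v$ trajectories suffice. Run the output policy once more from $\mu_1$. Given that this run starts in $\mathsf R$, its first three actions match the key with probability at least $1/4$. A blind procedure chooses these actions independently of the initial state. So, by Lemma 6 with $m$ large, some blind learner guesses $\theta_1,\theta_2,\theta_3$ with probability at least $1/8+1/9$.

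Let $\mathbb P_\theta$ be the law of its training transcript. Let $\mathbb P_0$ be the law when all bits are drawn independently with the reference means. Under $\mathbb P_0$ the actions are independent of $\theta$. Hence the guess succeeds with probability $A^{-3}\le1/8$, and $\mathbb EI_j\le A^{-L_j}$.

For $p'\in[1/4,3/4]$ we have $\mathrm{kl}(p\Vert p')\le6(p-p')^2$. The chain rule now gives $\mathbb E_\theta\mathrm{KL}(\mathbb P_0\Vert\mathbb P_\theta)\le6nv$. By Pinsker's and Jensen's inequalities, $1/9\le\sqrt{3nv}$. ∎

**Block lengths.** Let $K$ be the number of $j$ with $\varepsilon_j>\zeta$ and $N\varepsilon_j^2\ge A^3$. If there are none, take $K=1$. Put $L_j=\lfloor\log_A(N\varepsilon_j^2)\rfloor$ for $2\le j\le K$, and give the remaining layers to block 1. By (1), $L_1\ge\max\{3,\log_A(N\varepsilon_1^2)\}$, so $K\le H/3$.

Set $b=0$ if $\varepsilon_{K+1}\le\zeta$, and $b=1$ otherwise. When $b=1$ we have $N\varepsilon_{K+1}^2<A^3$. In both cases,
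$$b\,\varepsilon_{K+1}^2+\sum_{j=1}^K\varepsilon_j^2A^{-L_j}\le\frac{HA^3}{N}.\tag{3}$$

**Lower bound construction.** Choose rationals $r_0>\dots>r_K$ with
$$\varepsilon_{k+1}\le r_k\le2\varepsilon_{k+1}\qquad\text{and}\qquad r_{k-1}\le\omega(r_k).$$
To do so, pick $r_K,r_{K-1},\dots$ in turn, each slightly above its lower limit. This works because $\omega$ is strictly increasing until it reaches 1. The total $\tau=\sum_kr_k$ is at most $2\varepsilon/(1-u_0)\le(1-u_0)/4$.

The latent states are real ($\mathsf R$), decoy ($\mathsf D$), source ($\mathsf S$), win ($\mathsf W$) and loss ($\mathsf Z$). A transition at layer $h$ of block $k$ has two stages. States that a stage does not mention stay put.

1. If the action differs from $\theta_h$, then $\mathsf R\to\mathsf Z$ and $\mathsf D\to\mathsf W$.
2. If $h$ ends the block, the following moves happen simultaneously.
   - $\mathsf R\to\mathsf W$.
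   - If $k<K$, then $\mathsf D\to\mathsf R$, and $\mathsf S\to\mathsf D$ with probability $r_{k+1}/\sum_{j>k}r_j$.
   - If $k=K$, then $\mathsf D\to\mathsf W$ when $b=1$, and $\mathsf D\to\mathsf Z$ when $b=0$.

The only reward comes at layer $H$. It is $\mathrm{Ber}(3/4)$ if these stages end in $\mathsf W$, and $\mathrm{Ber}(1/4)$ if they end in $\mathsf Z$.

The initial distribution gives $\mathsf R,\mathsf D,\mathsf S$ the masses $r_0$, $r_1$, $\sum_{j\ge2}r_j$. It gives $(1-\tau)/2$ to each of $\mathsf W$ and $\mathsf Z$. Let $\mu$ be the occupancy measure of the policy that plays the key, with two exceptions:

- in $\mathsf R$ at layer 1, it plays the key only with probability $r_1/r_0$;
- in $\mathsf D$ at the end of block $k<K$, it plays the key only with probability $r_{k+1}/r_k$.

Then $\mu$ is admissible, rational and independent of $\theta$. For $h\ge2$ in block $k$,
$$\mu_h(\mathsf R)=\mu_h(\mathsf D)=r_k,\qquad\mu_h(\mathsf S)=\sum_{j>k}r_j.$$
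We delete $\mathsf S$ from block $K$, where it is unreachable.

**Realizability.** The optimal value is $1/4$ at $\mathsf Z$ and $3/4$ elsewhere. If $b=1$, the key attains it everywhere. If $b=0$, the key falls short only on trajectories that visit $\mathsf D$ in block $K$. These have probability $r_K$ from every reset, so the loss is $r_K/2\le\varepsilon_{K+1}\le\zeta$.

**Coverage.** Fix a layer $h'\ge2$ in block $k$ and write $\mu=\mu_{h'}$. Let $\nu$ be the latent law there of any policy started from an earlier reset. The states $\mathsf W$ and $\mathsf Z$ are absorbing, so both laws give each of them mass at least $(1-\tau)/2$. Hence $\nu(E)\le\mu(E)+\tau$ for every $E$.

If $E$ contains $\mathsf W$ or $\mathsf Z$, then $\mu(E)\ge1/4$. Therefore
$$\nu(E)\le\min\{1,(2-u_0)\mu(E)\}\le\min\{1,\mu(E)/u_0\}\le\omega(\mu(E)).$$

Now let $E\subseteq\{\mathsf R,\mathsf D,\mathsf S\}$. Actions do not affect the source, decoys are fed only by the source, and real states are fed only by the previous block's decoy. So
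$$\nu(\mathsf S)=\mu(\mathsf S),\qquad\nu(\mathsf D)\le r_k,\qquad\nu(\mathsf R)\le r_{k-1}.\tag{4}$$
If $\mathsf R\notin E$, this gives $\nu(E)\le\mu(E)\le\omega(\mu(E))$. Otherwise put $z=\mu(E\setminus\{\mathsf R\})$. We may assume $r_k<u_0$, since otherwise $\omega(\mu(E))=1$. The chord from $(r_k,r_{k-1})$ to $(u_0,1)$ lies below $\omega$, and its slope is at least one because $r_{k-1}\le1-u_0$. Thus
$$\omega(\mu(E))=\omega(r_k+z)\ge\min\{1,r_{k-1}+z\}\ge\nu(E).$$

**What can a reset reveal?** Fix a reset layer $h$ in block $k$ and an action string. Let $I$ indicate agreement with $\theta$ from $h$ to the end of block $k$, and put $I_{K+1}=b$. Splitting by the starting state,
$$\Pr(\text{win})=\mu_h(\mathsf W)+\mu_h(\mathsf R)I+r_k(1-I+II_{k+1})+\sum_{j=k+1}^Kr_j(1-I_j+I_jI_{j+1}).$$
Subtract the probability $\mu_h(\{\mathsf W,\mathsf D,\mathsf S\})$, which depends on neither the key nor the actions. What remains is
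$$(\mu_h(\mathsf R)-r_k)I+r_kII_{k+1}-\sum_{j=k+1}^Kr_jI_j(1-I_{j+1}).$$
The first term vanishes unless $h=1$, and then it is at most $r_0I_1$. So the remainder has absolute value at most $\sum_{j=1}^{K+1}r_{j-1}I_j$.

The mean reward moves by half this amount. By Cauchy–Schwarz, its squared deviation is at most $H\sum_{j=1}^{K+1}\varepsilon_j^2I_j$. Condition (a) of Lemma 7 therefore holds, and (3) gives $v\le H^2A^3/N$.

For condition (b), an $\varepsilon/8$-optimal policy is within $\varepsilon/8+\zeta\le\varepsilon/4$ of $V^\star$. The initial state is $\mathsf R$ with probability $r_0\ge\varepsilon$, and a mistake in the first three layers then costs $1/2$. Such a mistake thus has conditional probability at most $1/2$. Lemma 7 proves Theorem 1. ∎

## 3 Upper Bound under a Coverage Profile

We run BlockPSDP with block lengths read off the ladder. Later blocks must be learned more accurately, so we shorten them until all blocks cost about the same.

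**Algorithm.** Take blocks of lengths $L_k=\lceil\log_A(N\varepsilon_k^2)\rceil$ until $H$ layers are covered, truncating the last one. By (1), this uses $K\le H$ nonempty blocks, all with $\varepsilon_k>\zeta$. Let $h_k$ be the first layer of block $k$. For $k=K,\dots,1$:

1. Collect $n$ trajectories from $\mu_{h_k}$, acting uniformly in block $k$ and following the already learned policy $\hat\pi$ afterwards.
2. Score each $\pi\in\Pi$ by the average of $A^{L_k}\cdot\mathbf 1\{\pi\text{ agrees with all actions in block }k\}\cdot(\text{return})$.
3. On block $k$, let $\hat\pi$ follow a policy of highest score.

**Proof of Theorem 2.** Each score is an unbiased estimate of the value of playing $\pi$ in block $k$ and $\hat\pi$ afterwards. Its summands have range and variance at most $A^{L_k}\le AN\varepsilon_k^2$. Put $\eta_k=\varepsilon_k/H$. By Bernstein's inequality, $n=O(AH^2N\ln(2H|\Pi|/\delta))$ makes every score in every block accurate to $\eta_k/2$, with probability $1-\delta$. We work on this event.

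Let $\Delta_k=V^\star_{h_k}-V^{\hat\pi}_{h_k}\in[0,1]$ and $e_k=\mathbb E_{\mu_{h_k}}\Delta_k$, with $\Delta_{K+1}=0$ and $e_{K+1}=0$. Playing $\pi^\circ$ in block $k$ and optimally afterwards loses at most $\zeta$ from $\mu_{h_k}$. Continuing with $\hat\pi$ instead loses a further $\mathbb E_\nu\Delta_{k+1}$, where $\nu$ is the law that $\pi^\circ$ reaches. By (2),
$$e_k\le\eta_k+\zeta+\mathbb E_\nu\Delta_{k+1}\le\eta_k+\zeta+\omega(e_{k+1}).\tag{5}$$

Extend $\omega$ by 1 beyond $u=1$. Concavity gives $\omega(\lambda u)\le\lambda\omega(u)$ for $\lambda\ge1$. Backward induction on (5) then yields
$$e_k\le\Big(1+\sum_{j=k}^K\frac{\eta_j+\zeta}{\varepsilon_j}\Big)\varepsilon_k.$$
Since $\zeta/\varepsilon_j\le u_0^{K-j}$, we conclude that $e_1\le(2+\frac1{1-u_0})\varepsilon$. ∎

**Proof of Corollary 3.** Write $x_k=\ln(1/\varepsilon_k)$ and $y=\ln N$. Equation (1) becomes $\sum_{k:\varepsilon_k>\zeta}(y-2x_k)_+=H\ln A$.

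*Bounded ratio.* Here $x_k=x_1+(k-1)\ln C$. With $z=y-2x_1$, comparison with integrals puts the sum between $z^2/(4\ln C)$ and $(z+2\ln C)^2/(4\ln C)$. Hence
$$C^{-2}e^{2\sqrt{H\ln A\ln C}}\le N\varepsilon^2\le e^{2\sqrt{H\ln A\ln C}}.\tag{6}$$

*Log-normal tails.* The profile is concave because it equals $\inf_{\alpha\ge1}(e^{\alpha\sigma^2}u)^{1-1/\alpha}$. We have $\sqrt{x_k}=\sqrt{x_1}+(k-1)\sigma$, so the sum is $(1+o(1))\sqrt2\,y^{3/2}/(3\sigma)$.

*Moments.* Hölder's inequality gives the profile. With $q'=q/(q-1)$, we have $x_{k+1}=q'x_k+(\ln B)/(q-1)$, so $x_k=\Theta(q'^k)$. The sum is $y(\log_{q'}y+O(1))$.

*KL.* Data processing gives the profile, which is concave because kl is jointly convex. Here $x_{k+1}=\Theta(e^{x_k})$, so the sum is $y(\log^*y+O(1))$.

*Misspecification.* The sum has $s\ln H/\ln C+O(1)$ terms, each equal to $y-O(\ln H)$.

Solving for $y$ gives Table 1. No leading term depends on $\varepsilon$, so the different accuracies in Theorems 1 and 2 do not matter.

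For the moment and KL rows, we must still exhibit hard instances that satisfy the divergence bounds themselves. Outside the coverage check, Section 2 needs only a decreasing ladder with a small sum. By (4), and because $\nu/\mu\le1+4\tau$ on $\mathsf W$ and $\mathsf Z$,
$$\mathbb E_\mu(\nu/\mu)^q\le(1+4\tau)^{q-1}+\frac{r_{k-1}^q}{r_k^{q-1}},\qquad\mathrm{KL}(\nu\Vert\mu)\le4\tau+r_{k-1}\ln\frac1{r_k}.$$
Use the ladder $\varepsilon_{k+1}=(\varepsilon_k^q/\beta)^{1/(q-1)}$ in the first case and $\varepsilon_{k+1}=e^{-\beta/\varepsilon_k}$ in the second. The last terms above are then at most $2^q\beta$ and $2\beta$. Taking $\beta$ and then $\varepsilon$ small brings both divergences below $B$. The growth estimates for $x_k$ are unchanged. ∎

## 4 Bounds under Pushforward Concentrability

We now prove Theorem 4. Its general upper bound follows from Theorem 2 and (6).

For the lower bound, each state entered deterministically needs reset mass at least $1/C$. We therefore shrink rewards from block to block, as Li does. To spend as little reset mass as possible, we use only three latent states and let the real state also feed the next lock.

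**Lower bound construction.** Take $\zeta=0$ and the ladder $\varepsilon_k=\varepsilon(C-1)^{1-k}$. Use the block lengths of Section 2, so that $b=1$. Put $s_k=4\varepsilon_k$ and $w_k=1/(k(k+1))$.

The states $(\mathsf R,\mathsf D,\mathsf Z)$ have reset masses $(1,C-2,1)/C$ at layers $h\ge2$. The first layer is uniform on $\{\mathsf R,\mathsf Z\}$.

A wrong action sends every state to $\mathsf Z$. A correct action preserves the state, except at the end of a block, where both $\mathsf R$ and $\mathsf D$ move to $\mathsf R$. Every mass is at least $1/C$, so pushforward concentrability is at most $C$.

The last layer of block $k$ pays $w_kY_k$, where $Y_k\sim\mathrm{Ber}(1/2+\beta/w_k)$. After a wrong action, $\beta=0$. After a correct action, $\beta$ depends on the state in which it was played:

| | $\mathsf R$ | $\mathsf D$ | $\mathsf Z$ |
|---|---|---|---|
| $k<K$ | $s_k-s_{k+1}$ | $-s_{k+1}$ | $0$ |
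| $k=K$ | $s_K$ | $0$ | $0$ |

Returns are at most $\sum_kw_k\le1$. Also $|\beta|/w_k\le4\varepsilon k(k+1)2^{1-k}\le12\varepsilon\le1/4$.

Measure values in block $k$ relative to the baseline $\sum_{j\ge k}w_j/2$. The key earns $s_k$ from $\mathsf R$, and zero from $\mathsf D$ and $\mathsf Z$. A wrong action earns zero. So the key is optimal at every state.

The initial state is $\mathsf R$ with probability $1/2$, and a mistake in block 1 then costs $4\varepsilon$. This gives condition (b) of Lemma 7 with $\alpha=\varepsilon$.

**What can a reset reveal?** After a reset at a layer $h\ge2$ of block $k$, the first bit is $Y_k$. If $k<K$, its mean differs from $1/2$ by
$$\frac{I}{Cw_k}\big(s_k-s_{k+1}-(C-2)s_{k+1}\big)=0.$$
If $k=K$, the difference is at most $s_K/(Cw_K)\le s_{K+1}/w_K$.

Every other bit $Y_j$ follows a block that was played in full. If $I_j=0$, that bit is fair. Its conditional mean therefore differs from $1/2$ by at most $I_js_j/w_j$.

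Since $1/w_j\le H^2$, the squared deviations sum to at most $16H^4\sum_{j=1}^{K+1}\varepsilon_j^2I_j$. By (3), Lemma 7 applies with $v\le16H^5A^3/N$. The lower bound follows from (6) with $C-1$ in place of $C$. Note that $\mathsf Z$ is a trap.

**Matching guarantee with a trap.** Run the algorithm of Section 3 with the same ladder. A transition from $Z_{h-1}$ is supported on $Z_h$, so $\mu_h(Z_h)\ge1/C$ for $h\ge2$.

In (5), trajectories that start in the trap contribute nothing to $\mathbb E_\nu\Delta_{k+1}$. For $k\ge2$, the others have total probability at most $1-1/C$. Given their last state and action in the block, the expectation of $\Delta_{k+1}$ is at most $Ce_{k+1}$.

Hence $e_k\le\eta_k+(C-1)e_{k+1}$ for $k\ge2$, which gives $e_2\le\varepsilon_2$. Finally, $e_1\le\eta_1+Ce_2\le3\varepsilon$. Rescaling $\varepsilon$ proves Theorem 4. ∎

## 5 Bounds under Discounting

The episodic constructions leak a weak signal in their last block. To prove Theorem 5, we close one block into a cycle, so that there is no last block.

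**Lower bound construction.** A latent state consists of a visible position $i\in[L]$, which advances cyclically, and a hidden track in $\{\mathsf R,\mathsf D,\mathsf W,\mathsf Z,\mathsf G\}$. The reward is 1 on the goal track $\mathsf G$ and 0 elsewhere. The key $\theta$ is a uniform string of $L$ actions, and $\Pi$ consists of all maps from positions to actions. Transitions again have two stages.

1. If the action differs from $\theta_i$, then $\mathsf R\to\mathsf Z$, while $\mathsf D$ moves to $\mathsf W$ with probability $1/C$ and to $\mathsf Z$ otherwise.
2. If $i=L$, then $\mathsf R$ and $\mathsf W$ move to $\mathsf G$, while $\mathsf D$ moves to $\mathsf R$.

Under $\mu$, the position is uniform and independent of the track. The tracks $\mathsf D,\mathsf R,\mathsf W$ have masses $d$, $d/C$ and $w=d/(C-1)$. The tracks $\mathsf Z$ and $\mathsf G$ share the rest, with mass $g$ each. Choose a rational $d>0$, depending only on $C$, so small that $w+2d\le(C-1)g$. Hide the tracks as in Lemma 6, with positions playing the role of layers.

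Given the position, any policy at any time puts mass at most $d$ on each of $\mathsf R$ and $\mathsf D$. It puts at most $w+d$ on $\mathsf W$, and at most $g+w+2d$ on each of $\mathsf Z$ and $\mathsf G$. So its state law is at most $C\mu$. Every latent state has mass $\Omega_C(1/L)$, so pushforward concentrability is $O_C(H)$.

With $j$ steps left in the cycle, the key earns $\gamma^j$ from $\mathsf R$ and $\gamma^{j+L}$ from $\mathsf D$. A wrong action earns $0$ and $\gamma^j/C$, respectively. Since $\gamma^L\ge1/C$, the key is optimal everywhere.

**What can a reset reveal?** Let $I$ indicate that a blind rollout matches the key until the end of its initial cycle. It enters $\mathsf G$ at that moment with probability
$$w+\frac dC\,I+\frac dC\,(1-I)=w+\frac dC.$$
It can enter $\mathsf G$ later only by playing the entire key in the next cycle. Until some rollout does this, the transcript can be coupled with one that is independent of $\theta$. Over $n$ transitions, the coupling fails with probability at most $nA^{-L}$.

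Set $\varepsilon_0=d/(2C^2)$. A start in $\mathsf R$ has probability $d/C$, and a mistake in that cycle costs at least $1/C$. So, from $\mathsf R$, an $\varepsilon_0$-optimal policy finishes the cycle correctly with probability at least $1/2$. Averaged over training, a successful learner's output does so with probability at least $1/4$.

Actions independent of $\theta$ finish the cycle correctly with probability $L^{-1}\sum_{j=1}^LA^{-j}\le1/8$. Lemma 6 with $m$ large now gives $nA^{-L}\ge1/9$.

**Matching guarantee.** Start from any policy and repeatedly prepend a block of length $L+2$. Choose each block as in Section 3, with accuracy $\eta=(1-\gamma)\varepsilon/2$. Truncating rollouts after $O(H\ln(1/\eta))$ further steps introduces a bias of at most $\eta/4$.

The argument for (5) shows that the error from $\mu$ obeys
$$e_{\mathrm{new}}\le\eta+C\gamma^{L+2}e_{\mathrm{old}}\le\eta+\gamma e_{\mathrm{old}}.$$
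After $\lceil H\ln(2/\varepsilon)\rceil$ rounds, the resulting nonstationary policy has error at most $\varepsilon$. Each round costs $A^{L+2}\,\mathrm{poly}(H,L,1/\varepsilon)\ln(2|\Pi|)$ transitions. This proves Theorem 5. ∎
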